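\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs of the Loss-Based Confidence Set\\
and Regret Bound for Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Yun and Jun (AISTATS 2024) proved that a sublevel set of the logistic
loss, of squared radius $O(d\log(e+St/d)+(1+S)\log(1/\delta))$, contains the
unknown parameter at all times with probability $1-\delta$. We prove this
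theorem, with a smaller radius, from Ville's inequality and a one-line
Lipschitz estimate. The idea is to mix the likelihood ratio against
$e^{-\lambda\|\theta\|}$. This removes the online learner of the original
proof, as well as the posterior, volume comparison and shrinkage parameter of
the later PAC-Bayes proof. We then derive the accompanying regret bound by a
short deterministic argument, with no second concentration inequality. With
the smaller radius, the regret bound keeps its arm-set-dependent lower-order
term and has no polynomial factor of the norm bound $S$. The confidence set
proof also covers the multinomial model.
\end{abstract}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}l p{5.3cm} l@{}}
\toprule
 & Ingredients of the coverage proof & Regret bound\\
\midrule
\citet{lee24a}
 & Improper online regret bound, loss decomposition, Freedman,
   KL--Bregman identity, self-concordance
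 & $dS\sqrt{T/\kappa_\star}+d^2S^2+\min\{d^2S^2\kappa_{\cX},SD\}$\\[2pt]
\citet{lee24b}
 & Ville, Donsker--Varadhan, volume of a shrunken ball, Lipschitz bound,
   tuning of the shrinkage
 & $d\sqrt{T/\kappa_\star}+d^2\kappa$\\[2pt]
This paper
 & Ville, Lipschitz bound
 & $d\sqrt{T/\kappa_\star}+d^2+\min\{d^2\kappa_{\cX},D\}$\\
\bottomrule
\end{tabular}
\caption{Three analyses of optimism over a loss-based confidence set, each
with its own radius. Logarithmic factors are suppressed. The quantities
$\kappa_\star\le\kappa_{\cX}\le\kappa$ and $D$ are defined in
Section~\ref{sec:setting}.}
\label{tab:compare}
\end{table}

\section{INTRODUCTION}

Logistic bandits describe sequential decisions with binary feedback, such as
whether a user clicks on a recommendation \citep{filippi,faury}. In round $t$
a learner is offered a set of arms $\cX_t\subset\R^d$ and selects
$x_t\in\cX_t$. The reward $r_t\in\{0,1\}$ has mean
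$\mu(\ip{x_t}{\theta_\star})$, where $\mu(z)=1/(1+e^{-z})$ and $\theta_\star$
is unknown. Writing $x_{t,\star}$ for a best arm in $\cX_t$, the regret is
\[
 \Reg(T)=\sum_{t=1}^T\bigl[\mu(\ip{x_{t,\star}}{\theta_\star})
                          -\mu(\ip{x_t}{\theta_\star})\bigr].
\]

An optimistic learner needs a confidence set for $\theta_\star$. Sublevel sets
of the negative log-likelihood are convenient because they are convex
\citep{abeille}. The main theorem of \citet{lee24a} gives a radius for such a
set in which the dimension $d$ and the norm bound $S$ enter additively, up to
logarithms. Their proof converts the online regret bound of \citet{foster}
into a statement about coverage. Shorter proofs based on mixtures of likelihood
ratios have since appeared \citep{lee24b,kirschner,clerico}. Our benchmark is
that of \citet{lee24b}, the simplest we know.

\paragraph{Contributions.}
First, we prove the main theorem of \citet[Theorem~1]{lee24a} more simply than
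this benchmark. We keep the classical mixture martingale \citep{robbins} and
choose its weight so that a single inequality compares the mixture with the
maximum likelihood. The radius has the same order as that of \citet{lee24b},
so the contribution here is the proof.

Second, we show that the regret bound of \citet[Theorems~3 and~6]{lee24a}
follows deterministically from coverage. The argument evaluates the loss at a
midpoint, applies the elliptical potential lemma once, and separates small
gaps from large ones. It also improves the bound (Table~\ref{tab:compare}).

The only outside results used are Ville's inequality and the elliptical
potential lemma. Both are stated and proved in Appendix~\ref{app:standard}.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:conf}
and~\ref{sec:regret} treat coverage and regret, and Section~\ref{sec:mnl}
treats the multinomial confidence set. Appendix~\ref{app:related} records the
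origins of the ideas.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\cB^d(S)$ for the closed ball of
radius $S$ about the origin, and $\|v\|_V^2=v^\top Vv$. The symbol $\lesssim$
hides universal constants only.

\section{PROBLEM SETTING}\label{sec:setting}

Let $\cF_t$ be the $\sigma$-field of everything revealed before $r_t$,
including $x_t$. Given $\cF_t$, the reward $r_t$ is Bernoulli with mean
$\mu(\ip{x_t}{\theta_\star})$. Arms and arm-sets may depend on the past in any
way. As usual, maxima over arm-sets are taken to be attained.

\begin{assumption}\label{ass}
Every $\cX_t$ lies in $\cB^d(1)$, and $\|\theta_\star\|\le S$ for a known
$S>0$.
\end{assumption}

With $m(z)=\log(1+e^z)$, so that $m'=\mu$, the logistic loss, the cumulative
loss and the constrained maximum likelihood estimator are
\[
 \ell_s(\theta)=m(\ip{x_s}{\theta})-r_s\ip{x_s}{\theta},\qquad
 \cL_t=\sum_{s<t}\ell_s,\qquad
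 \widehat\theta_t\in\operatorname*{arg\,min}_{\theta\in\cB^d(S)}\cL_t(\theta).
\]
The loss-based confidence set of radius $\rho$ is
\[
 \cC_t(\rho)=\bigl\{\theta\in\cB^d(S):
      \cL_t(\theta)-\cL_t(\widehat\theta_t)\le\rho^2\bigr\}.
\]

The remaining definitions are needed only for regret. Fix a horizon $T$, and
put $z_t=\ip{x_t}{\theta_\star}$, $z_t^\star=\ip{x_{t,\star}}{\theta_\star}$,
$w_t=\dot\mu(z_t)$ and $w_t^\star=\dot\mu(z_t^\star)$. Let
\[
 \kappa_\star=\frac{T}{\sum_{t\le T}w_t^\star},\qquad
 \kappa_{\cX}=\max_{t\le T,\;x\in\cX_t}\frac1{\dot\mu(\ip{x}{\theta_\star})},
 \qquad
 \kappa=\max_{t\le T,\;x\in\cX_t,\;\|\theta\|\le S}
        \frac1{\dot\mu(\ip{x}{\theta})}.
\]
Following \citet{abeille}, the arm $x_t$ is \emph{detrimental} if
$z_t^\star>0$ and $z_t\le-1$, or if $z_t^\star\le0$ and
$w_t\le w_t^\star/2$. Set
\[
 D=\sum_{t\le T}\mu(z_t^\star)\,\mathbf 1[x_t\text{ is detrimental}].
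\]

\section{CONFIDENCE SET}\label{sec:conf}

\paragraph{Overview and Main Theorem.}
Fix $\delta\in(0,1)$ and define radii $\alpha_t,\beta_t>0$ by
\begin{align*}
 \alpha_t^2&=d+d\log\Bigl(1+\frac{St}{d}\Bigr)+\log\frac1\delta,\\
 \beta_t^2&=10d\log\Bigl(e+\frac{St}{4d}\Bigr)+2(e-2+S)\log\frac1\delta.
\end{align*}
The second is the radius in Theorem~1 of \citet{lee24a}, so the following
statement contains theirs, constants included.

\begin{theorem}[Confidence set for the logistic loss]\label{thm:conf}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
 \theta_\star\in\cC_t(\alpha_t)\subseteq\cC_t(\beta_t)
 \qquad\text{for all }t\ge1.
\]
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:conf}.}
Ville's inequality bounds a weighted integral of the likelihood ratio, and we
want to bound its value at $\widehat\theta_t$. A Lipschitz function lies above
a cone through any point of its graph. If the logarithm of the weight is also
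a cone, the only two integrals that occur are rescalings of each other.

\subsection{Complete Proof of Theorem~\ref{thm:conf}}\label{sec:confproof}

By scaling, $\int_{\R^d}e^{-a\|u\|}\,du=c\,a^{-d}$ for all $a>0$, where
$c\in(0,\infty)$ depends only on $d$. Put $\lambda=d/S$ and
\[
 f_t(\theta)=\cL_t(\theta_\star)-\cL_t(\theta)-\lambda\|\theta\|,
 \qquad W_t=\int_{\R^d}e^{f_t(\theta)}\,d\theta .
\]
Summing over the two values of $r_t$ gives
\[
 \E\bigl[e^{\ell_t(\theta_\star)-\ell_t(\theta)}\bigm|\cF_t\bigr]
 =\mu(\ip{x_t}{\theta})+\bigl(1-\mu(\ip{x_t}{\theta})\bigr)=1.
\]
By Tonelli's theorem, $W_t$ is therefore a nonnegative martingale, and
$W_1=c\lambda^{-d}$. By Ville's inequality, with probability at least
$1-\delta$ we have $W_t\le W_1/\delta$ for all $t$.

Since $\nabla\ell_s(\theta)=(\mu(\ip{x_s}{\theta})-r_s)x_s$ has norm at most
one, $f_t$ is $(\lambda+t)$-Lipschitz. Hence, on that event,
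\begin{equation}\label{eq:key}
 \frac{c}{\delta\lambda^{d}}\;\ge\;W_t\;\ge\;
 \int_{\R^d}e^{f_t(\widehat\theta_t)-(\lambda+t)\|\theta-\widehat\theta_t\|}
 \,d\theta
 \;=\;\frac{c\,e^{f_t(\widehat\theta_t)}}{(\lambda+t)^{d}} .
\end{equation}
Taking logarithms and using $\lambda\|\widehat\theta_t\|\le d$ gives
$\cL_t(\theta_\star)-\cL_t(\widehat\theta_t)\le\alpha_t^2$.

Finally, $\alpha_t\le\beta_t$, because $e(1+4z)\le(e+z)^3$ for
$z=St/(4d)\ge0$, and $1\le2(e-2)$. \qed

\paragraph{Comparison to Prior Arts.}
The martingale step is the same as in \citet[Theorem~3.1]{lee24b}, whose
weight is uniform on $\cB^d(S)$. The saving comes afterwards. They apply the
Donsker--Varadhan formula with a uniform posterior on
$(1-c_t)\widehat\theta_t+c_t\cB^d(S)$, a set that stays inside the ball by
convexity. They then compute a KL divergence from a volume ratio, bound the
loss on this set by its Lipschitz constant, and optimize $c_t\in(0,1]$ for
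each $t$. One can avoid Donsker--Varadhan by restricting the integral to the
set, as in \citet{blum}, but the set, its volume and its tuning remain.

Those steps are needed because the uniform weight drops to zero at a boundary,
where $\widehat\theta_t$ may lie. The logarithm of our weight is Lipschitz on
all of $\R^d$, so it can be treated as one more term of the loss. Display
\eqref{eq:key} then replaces all of these steps.

\begin{remark}
Display \eqref{eq:key} holds with any point in place of $\widehat\theta_t$.
Thus, for any fixed $\lambda>0$, with probability at least $1-\delta$,
\[
 \cL_t(\theta_\star)\le\inf_{\theta\in\R^d}
 \bigl\{\cL_t(\theta)+\lambda\|\theta\|\bigr\}
 +d\log(1+t/\lambda)+\log(1/\delta)\qquad\text{for all }t\ge1.
\]
This uses neither convexity nor a bound on $\|\theta_\star\|$.
\end{remark}

\section{REGRET}\label{sec:regret}

\subsection{\texttt{OFULog+} and Its Regret}

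Given radii $1\le\rho_1\le\rho_2\le\cdots$, the optimistic learner chooses
\begin{equation}\label{eq:alg}
 (x_t,\theta_t)\in
 \operatorname*{arg\,max}_{x\in\cX_t,\ \theta\in\cC_t(\rho_t)}\ip{x}{\theta}.
\end{equation}
With $\rho_t=\beta_t$, this is the algorithm \texttt{OFULog+} of
\citet{lee24a}.

\begin{theorem}[Regret]\label{thm:regret}
Let $Q=52\,d\rho_T^2\log(1+S^2T/d)$. Under Assumption~\ref{ass}, whenever
$\theta_\star\in\cC_t(\rho_t)$ for all $t\le T$, the rule \eqref{eq:alg}
satisfies
\[
 \Reg(T)\le\sqrt{\frac{eQT}{\kappa_\star}}
          +\min\{\kappa_{\cX}Q,\;4Q+D\}.
\]
By Theorem~\ref{thm:conf}, this holds with probability at least $1-\delta$ for
either of the choices $\rho_t=\alpha_t$ and $\rho_t=\beta_t$.
\end{theorem}

\paragraph{Comparison to Prior Arts.}
Let $\Lambda=\log(e+ST/d)$, $\iota=\log(1/\delta)$ and
$R=S^2(d^2\Lambda^2+d\iota^2)$. Up to universal constants, the full bound of
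\citet[Theorem~6]{lee24a} for \texttt{OFULog+} is
\begin{equation}\label{eq:old}
 \Reg(T)\lesssim\sqrt{RT/\kappa_\star}+R+\min\{\kappa_{\cX}R,\;SD\}.
\end{equation}
For $S\ge1$ we have $\beta_T^2\le10d\Lambda+4S\iota$ and
$\log(1+S^2T/d)\le\log S+\Lambda\le S\Lambda$. Hence
$Q\lesssim Sd^2\Lambda^2+S^2d\Lambda\iota\lesssim R$, and
Theorem~\ref{thm:regret} implies \eqref{eq:old} for the same algorithm,
logarithmic factors included.

With $\rho_t=\alpha_t$, the quantity $Q$ is $d^2$ up to logarithms, which
gives the last row of Table~\ref{tab:compare}. The leading term matches that
of \citet{lee24b}, and the lower-order term has the arm-set-dependent form of
\citet{abeille}.

\begin{remark}
A normalization such as $S\ge1$ is implicit in \eqref{eq:old} and cannot be
dropped. Take $d=1$, $\cX_t=\{1,-1/2\}$, $S=1/T$ and $\theta_\star=-S$. The
loss $\cL_t$ varies by at most $2$ on $[-S,S]$ for $t\le T$, so
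$\cC_t(\beta_t)=[-S,S]$ and the learner always plays $1$. As $T\to\infty$, the
regret tends to $3/8$ while the right side of \eqref{eq:old} tends to zero.
Theorem~\ref{thm:regret} holds for every $S>0$.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:regret}}

\citet{lee24a} expand $\cL_t(\theta_t)$ about $\theta_\star$. This leaves a
random gradient term, which they control by Freedman's inequality over an
$\varepsilon$-net. We take a second difference of $\cL_t$ instead. The rewards
enter the loss only through a term linear in $\theta$, so they cancel. What
remains bounds the squared errors of $\theta_t$ on past arms, clipped at one
(Lemma~\ref{lem:mid}).

Removing the clipping would cost a factor $S^2$. We keep it, and rescale each
arm so that the ordinary elliptical potential lemma applies
(Lemma~\ref{lem:clip}). Rounds with $z_t^\star-z_t\le1$ then give the leading
term of the regret, and the other rounds give the lower-order term.

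\subsection{Complete Proof of Theorem~\ref{thm:regret}}

Since $\dot\mu=\mu(1-\mu)$, we have $|(\log\dot\mu)'|=|1-2\mu|\le1$, and so
\begin{equation}\label{eq:slope}
 e^{-|u|}\dot\mu(z)\le\dot\mu(z+u)\le e^{|u|}\dot\mu(z)
 \qquad(z,u\in\R).
\end{equation}

\begin{lemma}[Midpoint bound]\label{lem:mid}
If $\theta$ and $\theta_\star$ both lie in $\cC_t(\rho)$, then
\[
 \sum_{s<t}w_s\min\{1,\ip{x_s}{\theta-\theta_\star}^2\}\le13\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $h_s=\ip{x_s}{\theta-\theta_\star}/2$. The midpoint of $\theta$ and
$\theta_\star$ lies in $\cB^d(S)$, so its loss is at least
$\cL_t(\widehat\theta_t)$. Therefore
\begin{align*}
 2\rho^2
 &\ge\cL_t(\theta)-2\cL_t\Bigl(\frac{\theta+\theta_\star}{2}\Bigr)
      +\cL_t(\theta_\star)
  =\sum_{s<t}\bigl[m(z_s+2h_s)-2m(z_s+h_s)+m(z_s)\bigr]\\
 &=\sum_{s<t}\int_0^{h_s}\!\!\int_0^{h_s}\dot\mu(z_s+u+v)\,du\,dv
  \;\ge\;\sum_{s<t}w_s\bigl(1-e^{-|h_s|}\bigr)^2 .
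\end{align*}
The last step uses \eqref{eq:slope}; when $h_s<0$, the two reversals of
orientation cancel. By concavity and monotonicity,
$1-e^{-|h|}\ge(1-e^{-1/2})\min\{1,2|h|\}$. The claim follows from
$(1-e^{-1/2})^2>2/13$.
\end{proof}

\begin{lemma}[Clipped elliptical potential]\label{lem:clip}
For $t\le T$, let $x_t\in\cB^d(1)$, $v_t\in\cB^d(2S)$ and $w_t\in[0,1]$ be
arbitrary, and put $q_{s,t}=w_s\min\{1,\ip{x_s}{v_t}^2\}$. If $\gamma\ge1$ and
$\sum_{s<t}q_{s,t}\le\gamma$ for every $t\le T$, then
\[
 \sum_{s\le T}q_{s,s}\le4\gamma d\log\Bigl(1+\frac{4S^2T}{\gamma d}\Bigr).
\]
\end{lemma}

\begin{proof}
Divide each arm by the largest error made on it from its own round onward, if
that error exceeds one:
\[
 y_s=\frac{\sqrt{w_s}\;x_s}{\max\{1,\ \max_{s\le t\le T}|\ip{x_s}{v_t}|\}},
 \qquad
 V_t=\frac{\gamma}{4S^2}I+\sum_{s<t}y_sy_s^\top .
\]
The lemma is deterministic, so $y_s$ is allowed to depend on later rounds. By
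construction,
\[
 \ip{y_s}{v_t}^2\le q_{s,t}\quad\text{for }s\le t,
 \qquad\text{and}\qquad
 \max_{s\le t\le T}\ip{y_s}{v_t}^2=\max_{s\le t\le T}q_{s,t}.
\]
The first relation gives
$\|v_t\|_{V_s}^2\le\|v_t\|_{V_t}^2\le2\gamma$ for $s\le t$. The second, with
Cauchy--Schwarz, then gives
\[
 q_{s,s}\le\max_{s\le t\le T}\ip{y_s}{v_t}^2\le2\gamma\|y_s\|_{V_s^{-1}}^2 .
\]
Also $q_{s,s}\le1\le2\gamma$, so
$q_{s,s}\le2\gamma\min\{1,\|y_s\|_{V_s^{-1}}^2\}$. Sum over $s$ and apply
Lemma~\ref{lem:epl} with $\nu=\gamma/(4S^2)$.
\end{proof}

Now let $v_t=\theta_t-\theta_\star$, $\Delta_t=z_t^\star-z_t$ and
$g_t=\mu(z_t^\star)-\mu(z_t)$, so that $\Reg(T)=\sum_tg_t$. The pair
$(x_{t,\star},\theta_\star)$ is feasible in \eqref{eq:alg}, hence
$0\le\Delta_t\le\ip{x_t}{v_t}$. Lemmas~\ref{lem:mid} and~\ref{lem:clip} with
$\gamma=13\rho_T^2$ yield
\begin{equation}\label{eq:budget}
 \sum_{t\le T}w_t\min\{1,\Delta_t^2\}\le Q .
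\end{equation}

\paragraph{Rounds with $\Delta_t\le1$.}
For $z\in[z_t,z_t^\star]$, applying \eqref{eq:slope} from both endpoints gives
$\dot\mu(z)^2\le e^{\Delta_t}w_tw_t^\star$. Thus
$g_t\le\sqrt{ew_t^\star}\cdot\sqrt{w_t}\,\Delta_t$. By Cauchy--Schwarz and
\eqref{eq:budget}, these rounds contribute at most $\sqrt{eQT/\kappa_\star}$.

\paragraph{Rounds with $\Delta_t>1$.}
By \eqref{eq:budget}, the weights $w_t$ of these rounds sum to at most $Q$.
Since $g_t\le1\le\kappa_{\cX}w_t$, they contribute at most $\kappa_{\cX}Q$.
They also contribute at most $4Q+D$, because each falls under one of three
cases:
\begin{itemize}
\item $x_t$ is detrimental. Then $g_t\le\mu(z_t^\star)$, which is counted
      in $D$.
\item $z_t^\star>0$ and $z_t>-1$. Then
      $g_t\le1-\mu(z_t)=(1+e^{-z_t})w_t\le4w_t$.
\item $z_t^\star\le0$ and $w_t>w_t^\star/2$. Then
      $g_t\le\mu(z_t^\star)\le2w_t^\star\le4w_t$.
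\end{itemize}
Adding the contributions of the two kinds of rounds proves the theorem. \qed

\section{EXTENSION TO THE MNL CONFIDENCE SET}\label{sec:mnl}

\paragraph{Problem Setting.}
In the multinomial logistic (MNL) model the parameter is a matrix
$\Theta\in\R^{K\times d}$ and the outcome $k_t$ lies in $\{0,\dots,K\}$.
Outcome $k$ has probability $\mu_k(x,\Theta)\propto e^{(\Theta x)_k}$, with
the convention $(\Theta x)_0=0$. The data follow this model with parameter
$\Theta_\star$, where $\|\Theta_\star\|_F\le S$ and $\|x_t\|\le1$. Let
$\ell_s(\Theta)=-\log\mu_{k_s}(x_s,\Theta)$, and let $\widehat\Theta_t$
minimize $\cL_t=\sum_{s<t}\ell_s$ over $\|\Theta\|_F\le S$.

\paragraph{Confidence Set.}
The last expression below is the squared radius of
\citet[Theorem~4]{lee24a}.

\begin{theorem}[Confidence set for the MNL loss]
With probability at least $1-\delta$, for all $t\ge1$,
\begin{align*}
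 \cL_t(\Theta_\star)-\cL_t(\widehat\Theta_t)
 &\le dK+dK\log\Bigl(1+\frac{\sqrt2\,St}{dK}\Bigr)+\log\frac1\delta\\
 &\le5d(K+1)\log\Bigl(e+\frac{St}{d(K+1)}\Bigr)
     +2\bigl(e-2+\sqrt{6K}\,S\bigr)\log\frac1\delta .
\end{align*}
\end{theorem}

\begin{proof}
The one-step likelihood ratio has conditional mean
$\sum_{k=0}^K\mu_k(x_t,\Theta)=1$. Moreover
$\nabla\ell_s(\Theta)=(p-y)x_s^\top$, where $p=(\mu_k(x_s,\Theta))_{k=1}^K$
and $y=(\mathbf 1[k_s=k])_{k=1}^K$. Both vectors are nonnegative and have norm
at most one, so $\ell_s$ is $\sqrt2$-Lipschitz in the Frobenius norm. The
first inequality is now the argument of Section~\ref{sec:confproof} in
dimension $dK$, with $\lambda=dK/S$ and Lipschitz constant
$\lambda+\sqrt2\,t$. For the second, put $z=St/(d(K+1))$. Then
$\sqrt2\,St/(dK)\le4z$, and again $e(1+4z)\le(e+z)^3$ and $1\le2(e-2)$.
\end{proof}

\section{CONCLUSION}

The confidence set of \citet{lee24a} rests on two properties of the logistic
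model: likelihood ratios have mean one, and the loss is Lipschitz. The weight
$e^{-\lambda\|\theta\|}$ combines them in a single inequality. Once coverage
is known, the logistic regret bound needs no further probability. We have not
revisited the MNL regret bounds of that paper, which concern different,
bonus-based algorithms. The midpoint cancellation holds for the MNL loss too,
and it would be interesting to find a vector-valued version of
Lemma~\ref{lem:clip} to go with it.

\appendix

\section{FURTHER RELATED WORK}\label{app:related}

\paragraph{Likelihood Mixtures.}
Applying Ville's inequality to a mixture of likelihood ratios is classical
\citep{ville,robbins}. \citet{kirschner} and \citet{clerico} develop the
method in general and relate it to online regret. Display \eqref{eq:key} is a
first-order counterpart of the Gaussian calculation of \citet{kakade}: they
match a Gaussian prior to a bound on second derivatives, and we match
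$e^{-\lambda\|\theta\|}$ to a bound on first derivatives. The stability of
such densities under translation is familiar from perturbed-leader algorithms
\citep{kalai} and differential privacy \citep{chaudhuri}. For a fixed design
and sample size, \citet{chardon} obtain a radius with no dependence on $S$.
That setting does not include the adaptively chosen arms considered here.

\paragraph{Midpoints.}
Comparison with a midpoint is a standard device for estimation over convex
classes \citep{geer}. The second difference of $m$ in Lemma~\ref{lem:mid} is
twice a Bhattacharyya distance. \citet[Theorem~2.4]{clerico} use the same
quantity, and the same cancellation of rewards, to build confidence sets from
online predictions. They control the loss at the midpoints by a martingale,
whereas Lemma~\ref{lem:mid} needs only the minimality of $\widehat\theta_t$.
Inequality \eqref{eq:slope} is the basic form of self-concordance
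\citep{bach,faury}.

\paragraph{Reweighted Potentials.}
The closest precedent for Lemma~\ref{lem:clip} is the regret analysis of
\citet{lee24b}, which also weights each arm by a worst case over later rounds.
Down-weighting uncertain arms appears as an algorithmic device in \citet{he},
and \citet{zhang} prove a potential lemma for a different, Huber-type
clipping. Charging the rounds with large errors to a lower-order term is also
the principle behind the localised eluder dimension of \citet{bakhtiari}.

\section{STANDARD RESULTS}\label{app:standard}

\begin{lemma}[\citealp{ville}]
If $(W_t)_{t\ge1}$ is a nonnegative martingale with deterministic $W_1>0$,
then $\mathbb P[\exists t:W_t>W_1/\delta]\le\delta$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $t$ with $W_t>W_1/\delta$. For every $n$,
$W_1=\E W_{\min\{\tau,n\}}\ge(W_1/\delta)\,\mathbb P[\tau\le n]$. Let
$n\to\infty$.
\end{proof}

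\begin{lemma}[Elliptical potential; \citealp{abbasi}]\label{lem:epl}
Let $y_1,\dots,y_T\in\cB^d(1)$, $\nu>0$ and
$V_t=\nu I+\sum_{s<t}y_sy_s^\top$. Then
\[
 \sum_{t\le T}\min\{1,\|y_t\|_{V_t^{-1}}^2\}
 \le2d\log\Bigl(1+\frac{T}{d\nu}\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\det V_{t+1}=(1+\|y_t\|_{V_t^{-1}}^2)\det V_t$, and
$\min\{1,a\}\le2\log(1+a)$ for $a\ge0$. The sum is therefore at most
$2\log(\det V_{T+1}/\nu^d)$. The AM--GM inequality applied to the eigenvalues
gives $\det V_{T+1}\le(\nu+T/d)^d$.
\end{proof}

\end{document}
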